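# Rational Recurrences Beyond Linear RNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent layers that can be trained in parallel are nearly always linear in their state: they are weighted automata over the real semiring. The rational recurrences of Peng et al. (2018) allow any semiring with constant-time operations. We ask whether this freedom adds anything that depth cannot supply, and show that it does. We introduce the **eviction recurrence**, a two-dimensional RNN whose gate reads its own hidden state. It is rational, and has an exact parallel scan on four numbers. Yet for every fixed stack of linear RNN layers, of any depth and width, there are a vocabulary and a length on which no choice of real weights and embeddings reproduces its binary decisions. The result is unconditional and allows infinite precision. It covers arbitrary transition matrices with semialgebraic maps between layers. It also covers diagonal and triangular layers, over the real or the max-plus semiring, with sigmoids, tanh and exponentials between layers. Parallelism over the sequence therefore permits more than these linear architectures can express.

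## 1 Introduction

Peng et al. (2018) observed that many efficient RNNs run the Forward algorithm of a weighted finite-state automaton (WFSA), and called their recurrences *rational*. Over the real semiring, rational recurrences are what are now called linear RNNs. Their updates compose associatively, so they can be evaluated by a parallel scan (Blelloch, 1990). Many recent architectures, including Mamba, gated linear attention and DeltaNet, use one and the same affine scan (Yau et al., 2025).

The definition of Peng et al. is broader, since it admits every semiring whose operations take constant time and space. They proposed changing the semiring as a way to design new models. They tried max-plus, found no gain, and left further exploration open. They also cautioned that the limitations of one layer may fade when layers are stacked. Together these remarks raise a basic question. *Can another semiring compute something that deep linear RNNs cannot, or is linearity without loss of generality for a scannable layer?*

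Existing lower bounds for general linear RNNs do not settle this. They rely on tasks that resist parallel evaluation (Merrill et al., 2026), or on the fact that a layer summarizes a block of input in a few numbers (Zubić et al., 2026). A task that is itself a small scan escapes both arguments. There is also evidence for universality. With exponentials between layers, two real layers exactly reproduce a max-plus layer on any finite vocabulary and length (§4.3).

In this work we show that the semiring matters at every depth. We present a recurrence that holds an item with two scores and replaces it when either score falls below an input threshold (§3). One such layer is rational over a simple semiring, and no tame stack of linear layers simulates it (Theorem 7). Tame stacks include all four rational architectures evaluated by Peng et al., at any depth and width (§4). The example has the least possible dimension, since its one-score version is decided by a single max-plus unit.

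The proof (§5) rests on a structural fact. On suitably chosen inputs, a linear layer behaves like a beam search, and stores each input value at some numerical scale. A comparison made at a small scale cannot erase a value stored at a large one. Eviction requires each of two scores to be able to erase the other.

## 2 Background: Semirings and Linear Stacks

A **semiring** $\langle\mathbb K,\oplus,\otimes,\bar0,\bar1\rangle$ consists of a commutative monoid $(\mathbb K,\oplus,\bar 0)$ and a monoid $(\mathbb K,\otimes,\bar 1)$, where $\otimes$ distributes over $\oplus$ and $\bar0$ annihilates. A WFSA scores a string by multiplying the weights along each path that reads it, and summing over paths.

**Definition 1** (Peng et al., 2018). A recurrence is **rational** if each coordinate of its state is the score of a WFSA over a semiring whose operations take constant time and space.

The maps between layers need some restriction. One real number can store the whole input, and an unrestricted decoder could then compute anything (Merrill et al., 2020). We require these maps to be **definable** in an o-minimal expansion of the real field. We use the following standard facts (van den Dries, 1998).

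- Definable sets include the semialgebraic sets, and are closed under Boolean operations, products and projections. A **definable family** is the collection of fibers of one definable set.
- In a definable family of subsets of $\mathbb R$, every member is a union of a bounded number of points and intervals.
- The semialgebraic sets form such a structure. It contains ReLU networks, hard thresholds, division and square roots.
- The structure $\mathbb R_{\mathrm{an,exp}}$ is another (van den Dries and Miller, 1994). It also contains $\exp$, $\log$, sigmoid, $\tanh$, softmax, and sine on bounded intervals.

**Definition 2** (linear stack). A **linear stack** has layers $\ell=1,\dots,L$, with semialgebraic state spaces $Z_\ell\subseteq\mathbb R^{d_\ell}$ of row vectors. On input $\mathbf v_t\in\mathbb R^{d_0}$ it updates

$$\mathbf c^{(\ell)}_t=\mathbf c^{(\ell)}_{t-1}\,M_\ell\big(\mathbf v_t,\mathbf c^{(1)}_{t-1},\dots,\mathbf c^{(\ell-1)}_{t-1}\big).\tag{1}$$

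Here $M_\ell$ is a definable map whose values are matrices sending $Z_\ell$ into itself. The stack accepts if the last input vector and the final state jointly lie in a given definable set.

A **configuration** for a finite alphabet $\Sigma$ and a length $n$ consists of an initial state and an arbitrary embedding $\{1,\dots,n\}\times\Sigma\to\mathbb R^{d_0}$, which supplies $\mathbf v_t$.

Equation 1 is a Forward step over the real semiring, with transition weights computed from the layers below. The lower states at time $t$ are definable from the arguments of $M_\ell$, so they may be used as well. Feedforward blocks, normalization and residual connections are absorbed into $M_\ell$. Bias terms use a constant coordinate, and all trainable weights can be appended to $\mathbf v_t$. A stack is thus an architecture, and a configuration is any choice of its weights, word embeddings and positional encodings.

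**Definition 3** (tame stack). A linear stack is **tame** if, for each $\ell$ and each definable family of subsets of $Z_\ell$, there is a $T_0$ with the following property. Each set in the family is determined, within $Z_\ell$, by the signs of at most $T_0$ polynomials of degree at most $T_0$.

We verify this condition for existing models in §4.

## 3 Eviction Recurrences

We first describe the recurrence (§3.1), then show that it is rational and state the main theorem (§3.2).

### 3.1 A Gate That Reads the State

Vectors are compared coordinatewise, and $\vee$ denotes the coordinatewise maximum.

**Example 4** (eviction). The token at time $t$ supplies a threshold $\theta_t\in\mathbb R^2$ and a candidate $u_t\in\mathbb R^2$, with $0\le u_t\le\theta_t$. Starting from $h_0=0$, let

$$f_t=\mathbb 1[h_{t-1}\ge\theta_t],\qquad h_t=f_t\,h_{t-1}+(1-f_t)\,u_t.\tag{2}$$

One parameterization is $\theta_t=\mathrm{ReLU}(\mathbf W_\theta\mathbf v_t)$ and $u_t=\boldsymbol\sigma(\mathbf W_u\mathbf v_t)\odot\theta_t$.

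The stored item stays while it meets both thresholds. Otherwise it is evicted and the candidate takes its place. Equation 2 has the usual gated form, except that the gate depends on $h_{t-1}$. Such a dependence normally prevents a scan. Here the constraint $u_t\le\theta_t$ preserves one.

### 3.2 Rationality and the Main Theorem

Let $\mathbb M$ be the set of pairs $m=(\theta,u)$ with $0\le u\le\theta$. Write $y\cdot m=y$ if $y\ge\theta$, and $y\cdot m=u$ otherwise. Define

$$(\theta_1,u_1)\otimes(\theta_2,u_2)=\big(\theta_1\vee\theta_2,\;u_1\cdot(\theta_2,u_2)\big).\tag{3}$$

**Proposition 5.** $\mathbb M$ is a monoid with identity $(0,0)$, and $(y\cdot m_1)\cdot m_2=y\cdot(m_1\otimes m_2)$ for all $y\ge0$.

*Proof.* If $y\ge\theta_1\vee\theta_2$, both sides equal $y$. If $y\not\ge\theta_1$, both equal $u_1\cdot m_2$. In the remaining case $y\ge\theta_1$ and $y\not\ge\theta_2$. Then $u_1\le y$ gives $u_1\not\ge\theta_2$, and both sides equal $u_2$. Associativity follows by applying this identity to second components. Closure and the identity laws are immediate. ∎

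So $h_t$ is the second component of $m_1\otimes\dots\otimes m_t$. A scan computes all states in $O(n)$ work and $O(\log n)$ parallel steps. Equation 3 only compares and copies numbers, so it is exactly associative in floating point too.

To obtain a semiring, adjoin elements $\bar0$ and $\top$. Let $\bar0$ be neutral for $\oplus$ and annihilating for $\otimes$. For $m,m'\ne\bar0$, put $m\oplus m'=\top$ and $m\otimes\top=\top\otimes m=\top$. A product of elements other than $\bar 0$ is never $\bar 0$, so distributivity holds. A one-state WFSA now computes the product.

**Corollary 6.** The recurrence with state $(\theta_1\vee\dots\vee\theta_t,\,h_t)$ is rational.

This construction works for any monoid, so Definition 1 includes every scan with a constant-time, constant-space operator.

Let $\Sigma_N$ consist of the elements of $\mathbb M$ with coordinates in $\{0,\dots,N\}$. Write $h(w)$ for the state after the word $w$, and let

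$$\mathcal E_{N,n}=\{w\in\Sigma_N^n: h(w)\ne0\}.$$

A single eviction layer with a linear threshold decides all of these languages.

**Theorem 7.** For every tame linear stack there are $N$ and $n$ such that no configuration of the stack decides $\mathcal E_{N,n}$.

Approximation is excluded as well. If a definable readout were always within less than $1/2$ of the sum of the coordinates of $h(w)$, thresholding it would decide $\mathcal E_{N,n}$.

## 4 Relationship to Existing Neural Models

This section identifies models to which Theorem 7 applies. We begin with arbitrary transition matrices (§4.1), continue with triangular ones (§4.2), and then turn to the max-plus semiring (§4.3).

### 4.1 Arbitrary Transition Matrices

The members of a semialgebraic family are described by a bounded number of polynomials of bounded degree. This gives the following.

**Corollary 8.** Theorem 7 holds for every stack of real WFSAs whose maps between layers, and whose decoder, are semialgebraic.

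There is no restriction on the transition structure. This includes deep versions of ISAN (Foerster et al., 2017), and dense or diagonal-plus-low-rank layers with ReLU networks and layer normalization. Arbitrary functions of the token and position may also be used, since they can be placed in the embedding.

### 4.2 Elementwise and $n$-gram Models

In any o-minimal structure, Definition 3 holds when $Z_\ell$ is the line $\{(c,1):c\in\mathbb R\}$ or the unit circle. Indeed, the members of a definable family are then bounded unions of points and intervals or arcs.

A layer on the line is a scalar update $c_t=f_tc_{t-1}+u_t$. Call a WFSA **triangular** if its only cycles are self-loops. List its states in topological order. Each Forward value then follows a scalar update whose coefficients depend on earlier states. Hence a triangular layer is a stack of scalar layers.

This covers the WFSAs $\mathscr B$, $\mathscr C$ and $\mathscr F$ of Peng et al., and diagonal models such as Mamba (Gu and Dao, 2023). Convolution windows, as in QRNNs (Bradbury et al., 2017), are chains of scalar layers with $f_t=0$.

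Definable complex gates are covered too. A circle layer tracks $\omega_t=\omega_{t-1}f_t/|f_t|$, with $\omega_t=\omega_{t-1}$ when $f_t=0$. The real and imaginary parts of $c_t/\omega_t$ then follow scalar updates.

### 4.3 The Max-Plus Semiring

We represent a max-plus value $p$ by $e^p$, with $e^{-\infty}=0$. The next statement applies the familiar log-sum-exp limit (Litvinov, 2007).

**Proposition 9.** Suppose $\exp$ is definable. Each max-plus layer of a stack can be replaced by two real layers, so that every configuration of the old stack is reproduced exactly by a configuration of the new one. A triangular layer is replaced by triangular layers.

*Proof.* Let the layer have state $p_t$ and matrix $M_t$. The first real layer starts from $\hat p_0=e^{\beta p_0}$ and uses the matrix $e^{\beta M_t}$, with exponentials taken entrywise. The constant $\beta$ is supplied in $\mathbf v_t$.

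On each prefix, $\beta^{-1}\log\hat p_t\to p_t$ as $\beta\to\infty$, and there are finitely many prefixes. So for large $\beta$, any $q'$ maximizing $[\hat p_{t-1}]_{q'}e^{\beta[M_t]_{q'q}}$ also maximizes $[p_{t-1}]_{q'}+[M_t]_{q'q}$. The second real layer keeps, in column $q$ of $e^{M_t}$, only the entry of the least such $q'$. Started from $e^{p_0}$, its state is exactly $e^{p_t}$. ∎

**Corollary 10.** Theorem 7 holds for every stack of triangular WFSAs over the real and max-plus semirings, in any combination, with maps definable in $\mathbb R_{\mathrm{an,exp}}$.

The state-dependent gate alone does not explain the separation.

**Proposition 11.** With one score in place of two, the language $\mathcal E_{N,n}$ is decided by one max-plus unit.

*Proof.* Put $\lambda=n+2$, $u_0=0$, $c_0=\lambda$, and $c_t=\max\{c_{t-1}-\lambda^{2\theta_t},\lambda^{2u_t+1}\}$. Unrolling gives

$$c_n=\max_{0\le s\le n}\Big(\lambda^{2u_s+1}-\sum_{t>s}\lambda^{2\theta_t}\Big).$$

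The term for $s$ lies in $(\lambda^{2u_s},\lambda^{2u_s+1}]$ if $u_s\ge\theta_t$ for all $t>s$, and is negative otherwise. By induction on the length, $h_n$ is the largest $u_s$ of the first kind. Hence $h_n\ne0$ exactly when $c_n>\lambda$. ∎

**Discussion.** The vocabulary in Theorem 7 must depend on the stack, since for fixed $N$ the eviction recurrence is a finite automaton. The theorem says that linear stacks must grow with the vocabulary and the length, while the eviction layer need not. Our values of $N$ and $n$ come from Ramsey's theorem and are very large, so we obtain no useful rate of growth.

One combination remains outside the theorem: non-triangular matrices together with exact transcendental functions between layers. DeltaNet with exact sigmoids is an example. It is covered once those functions are replaced by any fixed piecewise rational approximations. We make no claim about how easily the hard gate can be trained.

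Table 1 summarizes this section.

| | Layers | Maps between layers | Simulates eviction? |
|---|---|---|---|
| §4.1 | real, any matrices | semialgebraic | at no fixed size |
| §4.2 | real triangular, complex diagonal | any o-minimal | at no fixed size |
| §4.3 | real and max-plus, triangular | $\mathbb R_{\mathrm{an,exp}}$ | at no fixed size |
| §3.2 | eviction semiring | none needed | with one layer |

*Table 1: Rational architectures and the eviction recurrence.*

## 5 Deriving the Lower Bound

We first analyze one linear layer through a game (§5.1). We then remove the layers of a stack one at a time (§5.2). A **$V$-box** is a product of two sets of $V$ positive integers.

### 5.1 A Single Layer

We play against an opponent who controls a vector $z\in\mathbb R^d$ and chooses its initial value. A **schedule**, fixed in advance, is a sequence of moves of two kinds.

- **Offer.** At the $j$th offer, the opponent chooses a $W$-box $B_j$ and a matrix $g_j(y)$ for each $y\in B_j$. This creates **token** $j$, whose value is a pair of **variables** $x_j=(a_j,b_j)\in B_j$. The vector is multiplied by $g_j(x_j)$.
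- **Kill.** We name an existing token $i$, one of its variables, and a threshold among that variable's values. The opponent chooses one matrix, and the vector is multiplied by it.

The vector is thus a function $z(x)$ of all the variables.

For each $x$ we also track a **register**, which is initially empty. An offer places its token in the register if the register is empty, and otherwise does nothing. A kill naming token $i$ empties the register if it holds a later token, or if it holds token $i$ and the named variable is below the threshold. Otherwise the kill does nothing.

**Proposition 12.** For all $d,T,V$ there are a schedule, a size $W$ and a strategy with the following outcome against every opponent. The play ends with a token $j$ and a $V$-box $B\subseteq B_j$. For any $T$ linear forms on $\mathbb R^d$, the other tokens can be given values such that, as $x_j$ ranges over $B$:

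1. the register always ends up holding token $j$;
2. each of the forms has constant sign on $z(x)$.

In other words, the register holds a value that the layer no longer reveals. The proof is in Appendix A, and its idea is as follows.

After the ranges of the variables are restricted, $z(x)$ is a sum over paths, dominated by a beam of at most $d$ of them. A token is visible in the beam at a bounded number of scales, each belonging to one of its two variables. We kill the token by the variable that does *not* own its largest scale. That scale is then visible after a surviving run only if it is also visible after a killed run. A beam cannot keep many killed tokens visible. So among many tokens, some token loses its largest scale even when it survives. Repeating this removes every scale.

### 5.2 Many Layers

Lower layers may encode their whole history injectively, so we cannot expect two actual inputs to give the same lower state. We look instead for one state, possibly unreachable, that passes the tests for many different register values.

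**Proposition 13.** Fix a tame linear stack, a definable family $\mathcal Y$ of sets of its states, and a size $V$. There are $N$ and $n$ such that the following holds for every configuration for $\Sigma_N$ and $n$.

Suppose a set $Y_{B,y}\in\mathcal Y$ is given for each $V$-box $B\subseteq\{1,\dots,N\}^2$ and each $y\in B$. Suppose that whenever $w\in\Sigma_N^n$ and $h(w)\in B$, the state after $w$ lies in $Y_{B,h(w)}$. Then $\bigcap_{y\in B}Y_{B,y}\ne\emptyset$ for some $B$.

Appendix B proves this by induction on depth. The induction hypothesis makes the lower layers independent of the token values, and the top layer then becomes an opponent in the game.

*Proof of Theorem 7.* Let $\mathcal Y$ consist of the sets of states obtained by choosing four final input vectors and prescribing the decision after each. This family is definable. Take $N$ and $n$ from Proposition 13 with $V=2$, and suppose a configuration decides $\mathcal E_{N,n+1}$.

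Let $Y_{B,y}$ be the set of states with the following property: for each $\theta\in B$, reading $(\theta,0)$ at position $n+1$ leads to acceptance exactly when $y\ge\theta$. Correctness of the configuration gives the hypothesis of Proposition 13. But the sets for the least and the greatest element of any $B$ are disjoint, as is seen by taking $\theta$ to be the greatest element. This is a contradiction. ∎

## 6 Related Work

**Rational and linear RNNs.** Merrill et al. (2020) proved that the saturated LSTM is not rational over $\mathbb Q$, and studied the effect of decoders and stacking. Later work separates restricted linear RNNs from richer linear ones (Merrill et al., 2024; Grazzi et al., 2025). Merrill et al. (2026) separate deep linear RNNs from nonlinear RNNs under complexity assumptions. Zubić et al. (2026) prove unconditional depth tradeoffs at finite precision. Our target differs from theirs in being a single constant-size scan, and our bound allows infinite precision.

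**Scans and cascades.** Yau et al. (2025) unify existing layers as affine scans, and extend them by giving up associativity at the cost of logarithmic memory. Theorem 7 shows that one can go further while keeping associativity and a constant-size state. It has the form of an irreducibility statement in the sense of Krohn and Rhodes (1965). Nowak et al. (2026) develop this algebraic view for recurrent language models.

**Techniques.** We use the lexicographic Ramsey theorem of Fishburn and Graham (1993). Lemma 14 is a two-parameter relative of the normal forms for long sequences of Bukh and Matoušek (2014) and Pór (2018). Its basis comes from the classical theory of Chebyshev systems (Karlin and Studden, 1966). The pairing of paths in Lemma 18 is a form of the exchange property of valuated matroids (Dress and Wenzel, 1992). The induction on depth follows the general pattern of round elimination (Miltersen et al., 1998).

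## 7 Conclusion

We presented a recurrence that is rational and exactly parallelizable, and that no tame stack of linear RNN layers can simulate. Depth can replace the max-plus semiring, but it cannot replace every semiring. Changing the semiring, as Peng et al. proposed, is therefore a source of expressive power that keeps the parallel scan.

## References

- G. Blelloch. 1990. Prefix sums and their applications. Technical report, Carnegie Mellon University.
- J. Bradbury, S. Merity, C. Xiong, and R. Socher. 2017. Quasi-recurrent neural networks. In *Proc. of ICLR*.
- B. Bukh and J. Matoušek. 2014. Erdős–Szekeres-type statements: Ramsey function and decidability in dimension 1. *Duke Math. J.*, 163.
- A. Dress and W. Wenzel. 1992. Valuated matroids. *Adv. Math.*, 93.
- L. van den Dries. 1998. *Tame Topology and O-minimal Structures*. Cambridge University Press.
- L. van den Dries and C. Miller. 1994. On the real exponential field with restricted analytic functions. *Israel J. Math.*, 85.
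- P. Fishburn and R. Graham. 1993. Lexicographic Ramsey numbers. *J. Combin. Theory Ser. A*, 62.
- J. Foerster, J. Gilmer, J. Chorowski, J. Sohl-Dickstein, and D. Sussillo. 2017. Intelligible language modeling with input switched affine networks. In *Proc. of ICML*.
- R. Graham, B. Rothschild, and J. Spencer. 1990. *Ramsey Theory*. Wiley.
- R. Grazzi et al. 2025. Unlocking state-tracking in linear RNNs through negative eigenvalues. In *Proc. of ICLR*.
- A. Gu and T. Dao. 2023. Mamba: Linear-time sequence modeling with selective state spaces. arXiv:2312.00752.
- S. Karlin and W. Studden. 1966. *Tchebycheff Systems*. Interscience.
- K. Krohn and J. Rhodes. 1965. Algebraic theory of machines. I. *Trans. Amer. Math. Soc.*, 116.
- G. Litvinov. 2007. Maslov dequantization, idempotent and tropical mathematics: A brief introduction. *J. Math. Sci.*, 140.
- W. Merrill, H. Jiang, Y. Li, A. Lin, and A. Sabharwal. 2026. Why are linear RNNs more parallelizable? In *Proc. of ICML*. arXiv:2603.03612.
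- W. Merrill, J. Petty, and A. Sabharwal. 2024. The illusion of state in state-space models. In *Proc. of ICML*.
- W. Merrill, G. Weiss, Y. Goldberg, R. Schwartz, N. A. Smith, and E. Yahav. 2020. A formal hierarchy of RNN architectures. In *Proc. of ACL*.
- P. B. Miltersen, N. Nisan, S. Safra, and A. Wigderson. 1998. On data structures and asymmetric communication complexity. *J. Comput. Syst. Sci.*, 57.
- F. Nowak, R. Cotterell, and R. Boumasmoud. 2026. An algebraic view of the expressivity of recurrent language models. arXiv:2606.01765.
- H. Peng, R. Schwartz, S. Thomson, and N. A. Smith. 2018. Rational recurrences. In *Proc. of EMNLP*.
- A. Pór. 2018. Universality of vector sequences and universality of Tverberg partitions. arXiv preprint.
- M. Yau, S. Gupta, V. Engelmayer, K. Irie, J. Andreas, and S. Jegelka. 2025. Sequential-parallel duality in prefix-scannable models. arXiv:2506.10918.
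- N. Zubić, Q. Li, Y. Wang, and D. Scaramuzza. 2026. On the expressive power and limitations of multi-layer SSMs. *TMLR*. arXiv:2604.14501.

## Appendix A: Proof of Proposition 12

We may assume $d\ge2$. Let the schedule $\mathcal S_0$ be a single offer. Let $\mathcal S_{r+1}$ consist of $d^2$ copies of $\mathcal S_r$, each followed by a kill. We use $\mathcal S_{d^4}$. Write $k$ for its length, and put

$$H=(8k+4)\log d.$$

A **cell** is a product of ranges, one for each variable created so far. A cell **lies over** an earlier one if its projection is contained in it. To **thin** a cell is to pass to smaller ranges whose sizes tend to infinity with the smallest original size, uniformly in the opponent's choices. We thin a number of times bounded in terms of $d$. So if $W$ is large enough, all ranges stay as large as we need.

Two known results allow us to thin.

- **Product Ramsey theorem** (Graham et al., 1990). Fix $q$ and a number of colors. If each choice of a $q$-subset from every range is colored, we can thin so that the color is constant.
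- **Lexicographic Ramsey theorem** (Fishburn and Graham, 1993). Given a linear order on a cell, we can thin so that it becomes a lexicographic order, after permuting the variables and reversing some of the ranges.

### A.1 Expanding an Offer

For points of a box, write $y\prec y'$ if both coordinates strictly increase. A **chain** is a $\prec$-increasing sequence. Chains of length $q$ correspond to pairs of $q$-subsets of the two sides.

**Lemma 14.** Let $g$ map a box to $d\times d$ matrices. After thinning,

$$g(y)=\sum_{i=1}^{D}e^{\psi_i(y)}G_i,\qquad 1\le D\le d^2,$$

where the $G_i$ are constant, and each $\psi_{i+1}-\psi_i$ increases by at least $H$ from $y$ to $y'$ whenever $y\prec y'$.

*Proof.* Let $D$ be the dimension of the span of the values of $g$. If $D=0$, use one term with $G_1=0$. Otherwise identify the span with $\mathbb R^D$, and write $\det(y_1,\dots,y_D)$ for the determinant of $g(y_1),\dots,g(y_D)$.

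Thin so that this determinant has the same sign on all chains. Suppose the sign is zero. Cut each side into $D$ consecutive runs of nearly equal size. One of the $D$ diagonal sub-boxes has a smaller span, since otherwise we could choose a basis along a chain. Pass to that sub-box and start again. This happens at most $d^2$ times. So, after choosing an orientation, we may assume the sign is positive. If $D=1$ we are done.

Fix $1\le i<D$. Consider a chain of length $D+2$ of the form $(P,p,y,y',q,Q)$, where $P$ has $i-1$ points. Put $[s,t]=\det(P,s,t,Q)$ and

$$\chi_i=\frac{[p,y']\,[y,q]}{[p,y]\,[y',q]}.$$

Thin so that, for each $i$, the truth of $\chi_i\ge2$ is the same on all chains. We show that it is true.

Take a chain with five points $y_1,\dots,y_5$ between $P$ and $Q$. Modulo the span of $g(P)$ and $g(Q)$, they give five vectors in a plane. The linear form $[y_1,\cdot]+[\cdot,y_5]$ is positive on each. We may therefore rescale them by positive factors onto an affine line, which leaves $\chi_i$ unchanged. They appear on this line in order, and brackets are proportional to distances. Let the successive gaps be $\delta_1,\dots,\delta_4$. On the first four and the last four points, $\chi_i$ equals

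$$\Big(1+\frac{\delta_2}{\delta_1}\Big)\Big(1+\frac{\delta_2}{\delta_3}\Big)\quad\text{and}\quad\Big(1+\frac{\delta_3}{\delta_2}\Big)\Big(1+\frac{\delta_3}{\delta_4}\Big).$$

One of these is at least 2.

Now reserve the lowest chain $p_1,\dots,p_{D-1}$ and the highest chain $q_1,\dots,q_{D-1}$. For $1\le i\le D$, put

$$\varphi_i(y)=\det(p_1,\dots,p_{i-1},y,q_i,\dots,q_{D-1}).$$

These are linear forms in $g(y)$, and they are positive on the box strictly between the reserved chains. They are independent, since $\varphi_l(p_l)>0$, $\varphi_i(p_l)=0$ for $i>l$, and $\varphi_D\ne0$. Let $(G_i)$ be the dual basis, and let $\psi_i=\log\varphi_i$ on that middle box.

From $y$ to $y'\succ y$, the ratio $\varphi_{i+1}/\varphi_i$ is multiplied by a value of $\chi_i$, so by at least 2. Finally, keep every $\lceil H/\log2\rceil$th value on each side. ∎

### A.2 Paths, Leaders, and Beams

Apply Lemma 14 to each offer as it is made, obtaining functions $\psi_{j,i}$ and matrices $G_{j,i}$. A **path** $m$ chooses an index $m_j$ for each offer so far. Expanding the product of matrices gives

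$$z(x)=\sum_m z_m(x),\qquad z_m(x)=e^{\psi_m(x)}\zeta_m,\qquad\psi_m(x)=\sum_j\psi_{j,m_j}(x_j).$$

The vectors $\zeta_m$ do not depend on $x$. There are at most $d^{2k}$ paths.

A function $F$ on a cell is **led by** a variable $\xi$ if, for some sign $\epsilon$, we have $\epsilon\,(F(x')-F(x))\ge H$ whenever $\xi$ is larger in $x'$ than in $x$. The other variables may differ arbitrarily between $x$ and $x'$. Let $\operatorname{gap}F$ be the least such difference, and let $\operatorname{osc}F=\max F-\min F$.

A function has at most one leader, because two variables can be moved in opposing directions. A leader remains the leader after thinning, and after other variables are fixed. Call a cell **tidy** if $\psi_m-\psi_{m'}$ has a leader for all paths $m\ne m'$.

**Lemma 15.** Every cell can be thinned to a tidy one.

*Proof.* Let $F=\psi_m-\psi_{m'}$, and choose $j$ with $m_j\ne m'_j$. Varying $x_j$ along a chain shows that $\operatorname{osc}F\ge H$ on every subcell with at least two values per variable.

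Order the cell by $F$, breaking ties arbitrarily, and apply the lexicographic Ramsey theorem. We obtain $\xi$ and $\epsilon$ such that $\epsilon\,(F(x')-F(x))\ge0$ whenever $\xi$ increases. Keep every third value of $\xi$. Between two kept values lies a discarded subcell of oscillation at least $H$, so $\xi$ now leads $F$. Repeat for each pair of paths. ∎

The next lemma is where two independent scores are needed.

**Lemma 16.** On a box with variables $(a,b)$, let $F$ be led by $a$ and $\Phi$ by $b$. After thinning, either $\operatorname{osc}F\le\frac14\operatorname{gap}\Phi$ or $\operatorname{osc}\Phi\le\frac14\operatorname{gap}F$.

*Proof.* Cut each side into many long consecutive runs. For each run of $a$, record the oscillation of $F$ on the corresponding strip. Do the same for $\Phi$ and each run of $b$. By symmetry, suppose the least recorded number $\mu$ belongs to a run of $a$.

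Restrict $a$ to that run, so that $\operatorname{osc}F\le\mu$. Keep one value of $b$ from every fifth run. Between two kept values lie four runs, on which the values of $\Phi$ span disjoint intervals of length at least $\mu$. Hence $\operatorname{gap}\Phi\ge4\mu$. ∎

After $t$ moves, a **beam** on a cell is a set $S$ of paths with two properties.

- The vectors $(\zeta_m)_{m\in S}$ are a basis of the span of all the $\zeta_m$. In particular, $|S|\le d$.
- For each $x$ in the cell, every $z_m(x)$ is a combination of $(z_{m'}(x))_{m'\in S}$ with coefficients at most $d^t$ in absolute value.

Initially there is one path, and a beam exists. A later beam **extends** $S$ if each of its paths has its prefix in $S$.

**Lemma 17.** Let $S$ be a beam on $X$ after $t$ moves. At any later time, every cell lying over $X$ can be thinned so that it has a beam extending $S$.

*Proof.* Express the prefix of a path $m$ through $S$, and multiply by the remaining factors of $m$. This writes $z_m(x)$ as a combination of at most $d$ extensions of paths in $S$, with coefficients at most $d^t$.

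Among the vectors of all such extensions, choose a basis of maximum volume at $x$. By Cramer's rule, the other extensions have coefficients at most 1 in this basis. So every path has coefficients at most $d^{t+1}$. Color $x$ by the chosen set of paths, and thin. ∎

### A.3 Hiding a Token

Let $S$ be a beam on a tidy cell. A pair of indices $(i,i')$ of token $j$ is **exposed** if there are $m,m'\in S$ with $m_j=i$ and $m'_j=i'$ such that $\psi_m-\psi_{m'}$ is led by $a_j$ or $b_j$. The same variable then leads $\psi_{j,i}-\psi_{j,i'}$, which we call an **exposed difference**. A token has at most $d^4$ pairs.

**Lemma 18.** Let $0\le r\le d^4$. Suppose we have a cell $X$ with a beam $S$, and the next moves form a copy of $\mathcal S_r$. We can play these moves, naming only tokens that they create, and obtain a tidy cell $X'$ lying over $X$, a beam on $X'$ extending $S$, and a new token $j$, such that:

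(a) for every $x\in X'$, these moves take an empty register to one holding token $j$;

(b) token $j$ has at most $d^4-r$ exposed pairs.

*Proof.* For $r=0$, use Lemmas 14, 15 and 17. Assume the statement for $r<d^4$, and consider $\mathcal S_{r+1}$. Moves that name only new tokens never disturb a register holding an older token.

**The play.** For $s=1,\dots,d^2$, play the $s$th copy of $\mathcal S_r$ by induction. This gives a tidy cell $X_s$, a beam $S_s$ and a token $j_s$. Thin $X_s$ so that the conclusion of Lemma 16 holds for every two exposed differences of $j_s$ with different leaders.

Choose an exposed pair of $j_s$ whose difference $\Phi_s$ has the greatest oscillation. Kill by the variable of $j_s$ that does *not* lead $\Phi_s$, with the median of its range as threshold. If no pair is exposed, use either variable. Restrict the named variable to its values below the threshold, extend the beam by Lemma 17, and continue.

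After the last kill, Lemma 15 gives a tidy cell $X^-$ with a beam $S^-$ that extends every $S_s$.

**Choosing the survivor.** The beam $S^-$ has fewer than $d^2$ pairs of distinct paths, and each pair has one leader. So for some $s$, no difference of paths in $S^-$ is led by a variable of $j=j_s$. Write $(a,b)$ for its variables. By symmetry, suppose the kill named $a$.

Form $X^+$ from $X^-$ by replacing the range of $a$ with the values in $X_s$ at or above the threshold. This cell lies over $X_s$. Thin it so that it is tidy and has a beam $S^+$ extending $S_s$. Shrink the ranges of $X^-$ other than that of $a$ to agree with those of $X^+$.

We claim that $X^+$, $S^+$ and $j$ satisfy the lemma. On $X^+$, each of the first $s-1$ copies fills the register and its kill empties it. The $s$th copy then places token $j$ there. That token survives its kill and all later moves. This proves (a).

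Every pair exposed in $S^+$ was exposed in $S_s$. To see this, fix the variables created after the $s$th copy and use uniqueness of leaders. So (b) holds if no pair was exposed in $S_s$. Otherwise, it suffices to show that the pair of $\Phi=\Phi_s$ is not exposed in $S^+$.

The function $\Phi$ is led by $b$. Let $\gamma\ge H$ be its gap on $X_s$. By Lemma 16 and the choice of $\Phi$, every difference $F$ of token $j$ that is exposed in $S_s$ and led by $a$ satisfies

$$\operatorname{osc}F\le\gamma/4\quad\text{on }X_s.\tag{4}$$

**Pairing the two beams.** Both $S^+$ and $S^-$ index bases of the same space. Write $\zeta_m=\sum_{m'\in S^-}C_{mm'}\zeta_{m'}$ for $m\in S^+$. Since $\sum_{m'}C_{mm'}(C^{-1})_{m'm}=1$, each $m\in S^+$ has a **partner** $m'\in S^-$ with $|C_{mm'}(C^{-1})_{m'm}|\ge1/d$.

Put $\Delta=\psi_m-\psi_{m'}$. For all $x^-\in X^-$ and $x^+\in X^+$, the beam property gives

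$$|C_{mm'}|\,e^{\Delta(x^-)}\le d^k,\qquad|(C^{-1})_{m'm}|\,e^{-\Delta(x^+)}\le d^k.$$

Multiplying these yields

$$\Delta(x^-)-\Delta(x^+)\le(2k+1)\log d=H/4.\tag{5}$$

Consider the part of $\Delta$ contributed by the tokens created up to the end of the $s$th copy. It is a difference of two paths in $S_s$, so it is zero or has a leader on $X_s$. The leader can only be $a$. Otherwise we could move it between $x^+$ and $x^-$, keep all later variables equal, and make the left side of (5) at least $H$.

Hence $\Delta=F(a,b)+R$, where $F$ is zero or satisfies (4), and $R$ depends only on other tokens. Those tokens have the same ranges in both cells. So (5) gives $\operatorname{osc}R\le\gamma/4+H/4\le\gamma/2$, and therefore

$$\operatorname{osc}\Delta\le3\gamma/4\quad\text{on }X^-.\tag{6}$$

**The largest scale disappears.** Suppose the pair of $\Phi$ is exposed by $m_1,m_2\in S^+$. Write

$$\Gamma=\psi_{m_1}-\psi_{m_2}=\Phi(a,b)+U,$$

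where $U$ depends only on other tokens. The leader of $\Gamma$ on $X^+$ also leads $\Phi$, so it is $b$. Changing signs if necessary, assume that both functions increase with $b$.

Take values $\beta_1<\beta_2<\beta_3<\beta_4$ of $b$ in $X^+$, and values $a^\pm$ of $a$ in $X^\pm$. Since $b$ leads $\Gamma$ on $X^+$,

$$\operatorname{osc}U\le\Phi(a^+,\beta_3)-\Phi(a^+,\beta_2).$$

Since $b$ leads $\Phi$ on all of $X_s$ with gap $\gamma$,

$$\Phi(a^-,\beta_4)-\Phi(a^-,\beta_1)\ge\Phi(a^+,\beta_3)-\Phi(a^+,\beta_2)+2\gamma.$$

So for any two assignments $\eta,\eta'$ to the other tokens,

$$\Gamma(a^-,\beta_4,\eta)-\Gamma(a^-,\beta_1,\eta')\ge2\gamma.$$

Replace $m_1$ and $m_2$ by their partners, and call the resulting difference $\Gamma'$. Applying (6) twice gives

$$\Gamma'(a^-,\beta_4,\eta)-\Gamma'(a^-,\beta_1,\eta')\ge\gamma/2>0$$

for all $\eta,\eta'$. Thus the partners are distinct, and no variable of another token leads $\Gamma'$ on $X^-$. Since $X^-$ is tidy, a variable of token $j$ leads it. This contradicts the choice of $s$. ∎

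### A.4 Completing the Proof

Apply Lemma 18 with $r=d^4$ from the start of the game. We obtain a tidy cell, a beam $S$, and a token $j$ that ends in the register and has no exposed pairs.

For $m\notin S$ and $m'\in S$, the coefficient of $z_{m'}(x)$ in $z_m(x)$ is a constant times $e^{\psi_m(x)-\psi_{m'}(x)}$. Its absolute value is at most $d^k$ throughout the cell. Delete the least and greatest value of every range. Since the exponent has a leader, the bound improves to $d^ke^{-H}$. There are at most $d^{2k}$ paths, and $d^{3k}e^{-H}\le1/2$. Hence

$$z(x)=\sum_{m\in S}\lambda_m(x)\,z_m(x),\qquad\tfrac12\le\lambda_m(x)\le\tfrac32.\tag{7}$$

Let $B$ be any $V$-box in the remaining ranges of token $j$.

Now let $T$ linear forms be given. Take one of them, $f$, and distinct $m,m'\in S$ with $f(\zeta_m)f(\zeta_{m'})\ne0$. The function $\log|f(z_m(x))/f(z_{m'}(x))|$ is led by a variable $\xi$ of another token. For each value of $\xi$, its values span an interval, and these intervals are at least $H>2\log(3d)$ apart. At most one of them meets $[-\log(3d),\log(3d)]$. Discard the corresponding value of $\xi$.

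In total we discard at most $Td^2$ values. Give the other tokens any remaining values. For each form $f$, the nonzero numbers $|f(z_m(x))|$ with $m\in S$ now have the same order for all $x_j\in B$, and any two differ by a factor above $3d$. By (7), the sign of $f(z(x))$ is that of the largest term, which does not depend on $x_j$. If there is no nonzero term, then $f(z(x))=0$ throughout. ∎

## Appendix B: Proof of Proposition 13

We use induction on the number $L$ of layers. For $L=0$ there is only one state. Take $N=V$ and $n=1$. The letter $(y,y)$ gives $h=y$, so every $Y_{B,y}$ contains that state.

Let $L\ge1$. Write states as $(p,z)$, where $z\in Z_L$ and $p$ is the state of the lower layers. The lower layers form a tame stack of their own.

**Linearizing the tests.** The fibers $\{z:(p,z)\in Y\}$, over all $p$ and all $Y\in\mathcal Y$, form a definable family. Take $T_0$ from Definition 3. Let $\hat z\in\mathbb R^d$ list the monomials in $z$ of degree at most $T_0$. Each fiber is determined by the signs of at most $T_0$ linear forms in $\hat z$. Each matrix $g$ induces a matrix $\hat g$ with $\widehat{zg}=\hat z\hat g$.

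Take the schedule, size $W$ and strategy of Proposition 12 for $d$, $T=V^2T_0$ and $V$. Let the schedule have $J$ offers.

**Laying out the input.** Each kill is assigned one position. Offer $j$ is assigned $n_j$ positions and an interval $I_j$ of $N_j$ integers. The intervals partition $\{1,\dots,N\}$ in the order $I_1>I_2>\dots>I_J$, and $n$ is the total number of positions. We choose $N_j$ and $n_j$ at the end of the proof.

Suppose some moves have been played, including $j$ offers with $W$-boxes $B_i\subseteq I_i^2$. Let $Q$ consist of 0, the coordinates occurring in $B_1,\dots,B_j$, and all of $I_{j+1},\dots,I_J$. Call a state **safe for** $y\in Q^2$ if the following holds:

> For every word $w$ with coordinates in $Q$ that fills the remaining positions, and every $V$-box $B\subseteq Q^2$ containing $y\cdot w$, reading $w$ from this state ends in $Y_{B,\,y\cdot w}$.

Reading a word $w'$ with coordinates in $Q$ takes a state that is safe for $y$ to one that is safe for $y\cdot w'$. Shrinking $Q$ only removes conditions.

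Let $\rho(x)$ be the value of the token in the game's register, or 0 if the register is empty. We play the opponent's part while maintaining this invariant:

> There are one lower state $p$ and top states $z(x)$, for $x\in B_1\times\dots\times B_j$, such that $(p,z(x))$ is safe for $\rho(x)$. The game's vector is $\hat z(x)$.

By hypothesis, the initial state is safe for 0, so the invariant holds at the start.

**Answering a kill.** If the strategy names a first variable with threshold $\alpha$, read the letter $((\alpha,0),0)$. If it names a second variable, read $((0,\alpha),0)$. Because the intervals decrease, this letter acts on $\rho(x)$ exactly as the kill does. All $x$ share the lower state $p$. So they share the next lower state, and the top layer uses one matrix $g$. Answer with $\hat g$.

**Answering offer $j$.** Put $\rho(x,y)=y$ if $\rho(x)=0$, and $\rho(x,y)=\rho(x)$ otherwise. For a $W$-box $B'\subseteq I_j^2$ and $y\in B'$, define

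$$Y'_{B',y}=\big\{p':\ \exists g\text{ with }Z_Lg\subseteq Z_L\text{ such that }(p',z(x)g)\text{ is safe for }\rho(x,y)\text{ for all }x\big\}.$$

Here $x$ ranges over $B_1\times\dots\times B_{j-1}$. Safety is evaluated after the positions of offer $j$, with $B_j=B'$.

Let $w$ be a word of length $n_j$ with coordinates in $\{0\}\cup I_j$, and suppose $h(w)=y\in B'$. A nonzero $\rho(x)$ exceeds every threshold in $w$. Hence $\rho(x)\cdot w=\rho(x,y)$ for all $x$. Reading $w$ takes $p$ to some $p'$, and multiplies the top state by a matrix that does not depend on $x$. This matrix witnesses $p'\in Y'_{B',y}$.

Identify $\{0\}\cup I_j$ with $\{0,\dots,N_j\}$ in order, which preserves Equation 2. The sets $Y'_{B',y}$ then satisfy the hypothesis of Proposition 13 for the lower stack started at $p$. By induction, with $N_j$ and $n_j$ as chosen below, there are a $W$-box $B_j$ and a single $p'$ lying in $Y'_{B_j,y}$ for every $y\in B_j$. Choose a witness $g_j(y)$ for each $y$, and answer with $B_j$ and the matrices $\hat g_j(y)$. The invariant holds with lower state $p'$.

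**Choosing the sizes.** The induction hypothesis requires the sets $Y'_{B',y}$ to lie in a definable family $\mathcal Y_j$ that is known before $N_j$ and $n_j$ are chosen. After offer $j$ we have

$$|Q|\le1+2jW+\sum_{i>j}N_i,$$

and the number of remaining positions depends only on the schedule and the $n_i$ with $i>j$.

Safety is therefore a conjunction of a bounded number of conditions. Each says that a bounded number of steps of the stack ends in a member of $\mathcal Y$. There are $W^{2(j-1)}$ values of $x$. The embedding vectors, the states $z(x)$ and the choices of members of $\mathcal Y$ enter only as parameters.

So $\mathcal Y_j$ can be specified from the stack, $\mathcal Y$, $V$, $W$, the schedule, $j$, and the pairs $(N_i,n_i)$ with $i>j$. For $j=J,J-1,\dots,1$ in turn, take $(N_j,n_j)$ from the induction hypothesis for $\mathcal Y_j$ and $W$. These choices do not depend on the configuration or on the sets $Y_{B,y}$.

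**The end of the play.** No positions remain, so safety says that $(p,z(x))\in Y_{B,\rho(x)}$ for every $V$-box $B\subseteq Q^2$ containing $\rho(x)$.

Proposition 12 gives a token $j$ and a $V$-box $B\subseteq B_j$. Apply its conclusion to the at most $V^2T_0$ linear forms that describe the fibers over $p$ of the sets $Y_{B,y}$, $y\in B$. This fixes the other tokens. Write $z(y)$ for the top state when $x_j=y$.

The register holds token $j$, so $(p,z(y))\in Y_{B,y}$ for each $y\in B$. The signs of all the forms are independent of $y$. Hence any one of these states lies in $\bigcap_{y\in B}Y_{B,y}$. ∎
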